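\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,hyperref}
\def\e{\epsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\noindent{\bf\Large On the memory needed by asymptotically optimal control plans in averaging of hybrid systems}

\bigskip\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We study a hybrid system whose slow state is driven by a discrete-time stochastic control system making $1/\e$ steps per unit of time. We ask by how much the cost of the best control plan with a memory of $k\le 1/\e$ steps can exceed the optimal value of the averaged problem. The slow dynamics are assumed to be bounded, Lipschitz and of fixed dimension, the terminal cost to be Lipschitz, and the weak approximation conditions to hold uniformly with rate $1/N$ on horizons of length $N$. The first part of the paper gives examples, with linear fast dynamics and two slow variables, in which the excess is at least of order $\min\{\e^{1/3},(\e/k)^{1/4}\}$. One example with three slow variables gives this bound, up to a logarithmic factor, for all small $\e$ and all $k$. The second part constructs plans that attain this order under the general assumptions, up to a constant if $k\ge\e^{-1/3}$ and up to a factor $\log^{2/3}(1/\e)$ otherwise. In particular, the best order that can be guaranteed is $\e^{1/2}$, and guaranteeing it requires remembering a fixed fraction of the whole time horizon.}

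\section{Introduction}

Gamertsfelder \cite{Gam} studied a hybrid system in which a slow state evolves on the interval $[0,1]$ under the action of a fast stochastic control system with time step $\e$. Under certain approximation conditions, every solution of an averaged differential inclusion was shown to be approximately realized by a control plan. The plan is assembled from blocks of $k$ steps, with $k\to\infty$ and $k\e\to0$, and each block ignores the errors made in the earlier ones. For the contracting linear systems that illustrate the conditions in \cite{Gam}, the estimates of that paper give an error of order $k\e+k^{-1/4}$, which is at best $\e^{1/5}$. We determine how far this can be improved, both with and without a limit on the memory of the plan.

The first part of this paper is devoted to lower bounds. We give examples with linear fast dynamics in which the cost of every plan with memory $k$ exceeds the averaged optimal value by at least a constant times
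\begin{equation}\label{eq:r}
r(\e,k)=\min\{\e^{1/3},(\e/k)^{1/4}\}.
\end{equation}
The mechanism is a sign that flips with probability $\theta$ at each step, and whose time average is to be kept near zero by paid interventions. Leaving its fluctuations alone costs about $\sqrt{\e/\theta}$. Cancelling them separately in each stretch of $k$ steps costs about $\sqrt{\theta/k}$. For $\theta=\sqrt{k\e}$, both costs equal $(\e/k)^{1/4}$. We also give one fixed problem that contains all these scales, at the price of a logarithmic factor.

The second part shows that (\ref{eq:r}) is the right order, provided that the data are bounded and Lipschitz and the weak approximation conditions hold with the rate of the linear case (Assumption A below). The upper and lower bounds agree up to a constant for $k\ge\e^{-1/3}$, and up to a factor $\log^{2/3}(1/\e)$ for smaller $k$. Thus $\e^{1/5}$ can be replaced by $\e^{1/2}$, and by nothing smaller. However, no construction with $k\e\to0$ can guarantee the order $\e^{1/2}$, however its blocks are designed.

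Hybrid systems of this kind with finitely many fast states were treated in \cite{AG93}, \cite{AG97} and \cite{SAG}. The approximation conditions go back to Borkar and Gaitsgory \cite{BG}. For deterministic differential inclusions, explicit averaging rates can be found in \cite{Gra}, and tight ones for multi-frequency inclusions in \cite{Bri}.

The role of memory has been studied for finite Markov decision processes whose reward is a concave function of a time average. Mutti, De Santi and Restelli \cite{MDR} showed that Markov policies can be strictly suboptimal in that setting. Cheung \cite{Che} showed that stationary policies can suffer a loss that does not vanish. He also obtained history-dependent policies for communicating processes, even with unknown transitions, whose loss on a horizon $T$ is of order $T^{-1/2}$ for smooth rewards and $T^{-1/3}$ for Lipschitz ones, up to logarithms. Those bounds depend on the number of states. Our constants depend only on the dimension of the slow state and on the constant in Assumption A, and the fast states need not communicate. We know of no earlier result that determines the error as a function of the length of the memory.

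Section \ref{sec:prelim} contains the model and the definition of memory. The examples and lower bounds are stated in Section \ref{sec:lower}, and the upper bounds in Section \ref{sec:upper}. The theorems are proved in Sections \ref{sec:p1}--\ref{sec:p3}.

\section{The Hybrid System, Plans with Limited Memory and Preliminaries}\label{sec:prelim}

We use the model of \cite{Gam}. The fast system is
\begin{equation}\label{eq:fast}
y(t+1)=f(y(t),u(t),\sigma(t)),\qquad y(0)=y_0.
\end{equation}
Here $Y$ is a compact subset of a Euclidean space, $\hat U$ and $S$ are compact metric spaces, $f:Y\times\hat U\times S\to Y$ is continuous, and the $\sigma(t)\in S$ are independent and identically distributed. A {\it control plan} specifies each $u(t)\in\hat U$ as a Borel function of $\sigma(0),\ldots,\sigma(t-1)$.

We take $T=1/\e\ge2$ to be an integer. The slow state $z_\e(s)\in\mathbb R^n$ solves
\[
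\dot z_\e(s)=g(z_\e(s),y(t),u(t)),\quad s\in[\e t,\e(t+1)),\quad 0\le t<T,\qquad z_\e(0)=z_0,
\]
where $g$ is continuous. The infimum of $E[G(z_\e(1))]$ over all plans is denoted by $F^\e$.

Let $W$ be the set of stationary measures, that is, of probability measures $\gamma$ on $Y\times\hat U$ such that $\int\big(E[\varphi(f(y,u,\sigma))]-\varphi(y)\big)\,d\gamma=0$ for all $\varphi\in C(Y)$. The averaged system is the inclusion
\begin{equation}\label{eq:incl}
\dot{\bar z}(s)\in V_g(\bar z(s)),\quad \bar z(0)=z_0,\qquad V_g(z)=\Big\{\int g(z,y,u)\,d\gamma:\gamma\in W\Big\}.
\end{equation}
The sets $V_g(z)$ are convex and compact. The infimum of $G(\bar z(1))$ over the solutions of (\ref{eq:incl}) is denoted by $F^0$.

For a vector function $h$ on $Y\times\hat U$, let $V_h(N,y)$ be the set of the vectors $E[N^{-1}\sum_{t<N}h(y(t),u(t))]$ generated by all plans from $y(0)=y$. We write $d_H$ for the Hausdorff distance.

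\medskip\noindent{\bf Assumption A.} There is a constant $M\ge1$ such that:
\begin{itemize}
\item[(i)] $\|g\|\le M$, and the functions $G$ and $g(\cdot,y,u)$ are $M$-Lipschitz on $\mathbb R^n$;
\item[(ii)] for every $z$, the function $h=g(z,\cdot,\cdot)$ satisfies
\[
d_H(V_h(N,y'),V_h(N,y''))\le M/N\qquad\forall\ y',y''\in Y,\ \ N\ge1.
\]
\end{itemize}
Part (ii) is the weak $h$-approximation condition of \cite{Gam} with rate $M/N$. For a suitable $M$, it holds for the linear systems $y(t+1)=Ay(t)+B(\sigma(t))u(t)+\sigma(t)$ of \cite[Example 3]{Gam}, if $\|A\|<1$ and $g$ is uniformly Lipschitz in $y$.

\begin{Definition}
A plan has memory $k$, $1\le k\le T$, if there are non-random restart times $0=t_0<t_1<\cdots<t_I=T$ with $t_{i+1}-t_i\le k$ such that, for $t_i\le t<t_{i+1}$,
\[
u(t)=\pi_t\big(y(t_i),\sigma(t-k+1),\ldots,\sigma(t-1)\big)
\]
with Borel functions $\pi_t$. (Entries with negative times are omitted.) The infimum of $E[G(z_\e(1))]$ over such plans is denoted by $F^\e_k$.
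\end{Definition}

Memory is thus measured in time steps. Plans with memory $1$ are the time-dependent Markov plans $u(t)=\pi_t(y(t))$, and $F^\e_1\ge F^\e_2\ge\cdots\ge F^\e_T=F^\e$. The plan of \cite[Section 7]{Gam} is selected on each block according to the state at the start of the block, and then uses the noise of that block only. It therefore has memory $k=o(1/\e)$.

A {\it mixed} plan with memory $k$ is such a plan drawn at random, in a measurable way and independently of the noise. By Fubini's theorem, mixing does not lower $F^\e_k$.

Throughout, $\kappa=\max\{k,T^{1/3}\}$, so that $r(\e,k)=(\kappa T)^{-1/4}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in the lower bounds and depend only on $n$ and $M$ in the upper bounds.

\section{Lower bounds for the cost of plans with limited memory}\label{sec:lower}

In both examples, $S\subset\mathbb R$, $\hat U=\{-1,1\}$, $Y=\{-1,1\}\times S$, $y_0$ is arbitrary, and
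\begin{equation}\label{eq:ex}
y(t+1)=(u(t),\sigma(t)),\qquad z_0=0,\qquad G(z)=|z_1|+z_2.
\end{equation}
This is a linear system of the type above, with $A=0$.

\medskip\noindent{\bf Example 1.} Let $n=2$, $S=\{-1,1\}$, $P(\sigma=-1)=\theta\in(0,1/2]$ and
\[
g(z,y,u)=\big(u,\ (1-uy_1y_2)/2\big).
\]

\noindent{\bf Example 2.} Let $n=3$, $S=\{0\}\cup\{1/j:j\ge1\}$, $P(\sigma=1/j)=2^{-j}$ and
\[
g(z,y,u)=\big(u,\ \min\{1,[uy_1(z_3-y_2)]^+\},\ 3/4\big).
\]

Two trajectories with the same plan coincide from $t=1$ on. Hence both examples satisfy Assumption A with $M=2$.

Also, $F^0=0$ in both examples. Indeed, $G\ge0$ along all solutions, because $g_2\ge0$. Let $y_1$ be a fair sign and let $y_2$ be an independent copy of $\sigma$. Put $u=y_1y_2$ in Example 1 and $u=y_1\,{\rm sign}(y_2-z_3)$ in Example 2, with ${\rm sign}(0)=1$. The law of $(y,u)$ belongs to $W$, and $g_1$ and $g_2$ have zero mean under it. So (\ref{eq:incl}) has a solution with $\bar z_1\equiv\bar z_2\equiv0$.

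\begin{Theorem}\label{thm:family}
There are absolute constants $c,\e_0>0$ with the following property. For all $\e\le\e_0$ and $1\le k\le1/\e$, the parameter $\theta$ of Example 1 can be chosen so that
\[
F^\e_k-F^0\ge c\,r(\e,k).
\]
\end{Theorem}
{\bf Proof.} See Section \ref{sec:p1}. $\ \Box$

\medskip
Here $\theta$ depends on $\e$ and $k$. The next result concerns a single problem.

\begin{Theorem}\label{thm:single}
There are absolute constants $c,\e_0>0$ such that, in Example 2,
\[
F^\e_k-F^0\ge \frac{c\,r(\e,k)}{\log^4(2T/\kappa)}\qquad\forall\ \e\le\e_0,\ \ 1\le k\le1/\e.
\]
\end{Theorem}
{\bf Proof.} See Section \ref{sec:p1}. $\ \Box$

\section{Construction of plans with limited memory that attain the lower bounds}\label{sec:upper}

\begin{Theorem}\label{thm:upper}
Let Assumption A hold and let $\e^{-1/3}\le k\le1/\e$. For every solution $\bar z(\cdot)$ of (\ref{eq:incl}), there is a mixed plan with memory $k$ such that
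\[
\max_{s\in[0,1]}E\|z_\e(s)-\bar z(s)\|\le C(\e/k)^{1/4}.
\]
\end{Theorem}
{\bf Proof.} See Section \ref{sec:p2}. $\ \Box$

\begin{Theorem}\label{thm:markov}
Let Assumption A hold. For every solution $\bar z(\cdot)$ of (\ref{eq:incl}), there is a mixed plan with memory $1$ such that
\[
\max_{s\in[0,1]}E\|z_\e(s)-\bar z(s)\|\le C\e^{1/3}\log^{2/3}(1/\e).
\]
\end{Theorem}
{\bf Proof.} See Section \ref{sec:p3}. $\ \Box$

\medskip
The resulting estimates of the cost involve no mixing.

\begin{Corollary}\label{cor:law}
Fix $n\ge2$ and $M\ge2$, and let $\mathcal E(\e,k)$ be the supremum of $F^\e_k-F^0$ over all problems that satisfy Assumption A. For $\e\le\e_0$,
\begin{align*}
c(\e/k)^{1/4}&\le\mathcal E(\e,k)\le C(\e/k)^{1/4}&&\text{if }\ \e^{-1/3}\le k\le1/\e,\\
c\,\e^{1/3}&\le\mathcal E(\e,k)\le C\e^{1/3}\log^{2/3}(1/\e)&&\text{if }\ 1\le k<\e^{-1/3}.
\end{align*}
\end{Corollary}
{\bf Proof.} The lower bounds follow from Theorem \ref{thm:family}, after adding zero components to $g$ if $n>2$. For the upper bounds, apply Theorems \ref{thm:upper} and \ref{thm:markov} to a minimizing sequence for $F^0$. Then use the Lipschitz continuity of $G$ and the fact that mixing does not lower $F^\e_k$. $\ \Box$

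\begin{Corollary}
In Example 2, $c\sqrt\e\le F^\e-F^0\le C\sqrt\e$ for $\e\le\e_0$. Moreover, $F^\e_{k(\e)}-F^0=O(\sqrt\e)$ if and only if $\liminf_{\e\to0}\e k(\e)>0$.
\end{Corollary}
{\bf Proof.} We have $r(\e,k)=\sqrt\e\,(T/\kappa)^{1/4}$, and $T/\kappa\to\infty$ along any sequence with $\e k\to0$. The claims now follow from Theorem \ref{thm:single} and Corollary \ref{cor:law}. $\ \Box$

\medskip
Note that the upper bounds concern the excess of the cost over $F^0$, which is what the construction of \cite[Theorem 7.1]{Gam} controls. We do not estimate how far $F^\e$ can fall below $F^0$. We also leave open whether the logarithm in Theorem \ref{thm:markov} is needed.

\section{Proofs of Theorems \ref{thm:family} and \ref{thm:single}}\label{sec:p1}

Consider the fast system in (\ref{eq:ex}) with $S$ at most countable. Let $\eta(t)\in\{-1,1\}$ be a fixed function of $\sigma(t)$, with $P(\eta(t)=-1)=\theta\in(0,1/2]$. The variable $\tilde\eta(t)=\eta(t)-1+2\theta$ has mean zero and variance $v=4\theta(1-\theta)\in[2\theta,4\theta]$.

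\begin{Lemma}\label{lem:two}
There is an absolute constant $C_0$ such that, if $\theta N\ge C_0$, then for every plan, every $t'$ and all real $x_1,x_2$, the sum $Z=\sum_{t=t'}^{t'+N-1}u(t)\tilde\eta(t)$ satisfies
\[
E\big[\min\{|Z-x_1|,|Z-x_2|\}\ \big|\ \sigma(0),\ldots,\sigma(t'-1)\big]\ge\tfrac13\sqrt{\theta N}.
\]
\end{Lemma}
{\bf Proof.} Fix the noise before $t'$. Then $Z/\sqrt{vN}$ is a sum of martingale differences that are bounded by $2/\sqrt{vN}$ and whose conditional variances add up to $1$. By the martingale central limit theorem \cite[Section 3.2]{HH}, any sequence of such sums with $\theta N\to\infty$ converges in law to a standard normal variable. The second moments equal $1$, so the convergence also holds in the Kantorovich metric, that is, uniformly over $1$-Lipschitz test functions.

The normal density is less than $0.4$. Hence the expected distance from a standard normal variable to a two-point set is at least $\int_0^\infty(1-1.6x)^+dx=5/16$. For large $\theta N$, the expected distance from $Z/\sqrt{vN}$ to any such set is therefore at least $1/4$. Finally, $\frac14\sqrt{vN}\ge\frac13\sqrt{\theta N}$. $\ \Box$

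\medskip
Call $t\ge1$ an {\it intervention} if $u(t)\ne u(t-1)\eta(t-1)$.

\begin{Proposition}\label{prop:trade}
Let $0\le a<b\le T-1$ be integers and let $T'=b-a$. Let $J$ be the number of interventions in $(a,b]$, and let $\Sigma=\sum_{t<T}u(t)$. There is an absolute constant $C_1$ such that the following statements hold.

{\rm(i)} If $\theta=1/2$, $b=T-1$ and $T'\ge C_1$, then every plan satisfies $E|\Sigma|+EJ\ge c\sqrt{T'}$.

{\rm(ii)} If $\ell$ is an integer with $C_1\max\{k,1/\theta\}\le\ell\le T'/4$, then every plan with memory $k$ satisfies
\[
E|\Sigma|+EJ\ge c\min\big\{T'\sqrt{\theta/\ell},\ \sqrt{T'/\theta}\big\}.
\]
\end{Proposition}
{\bf Proof.} We use the usual martingale decomposition of a two-state chain:
\[
2\theta u(t)=u(t)\tilde\eta(t)+[u(t)-u(t+1)]+[u(t+1)-u(t)\eta(t)].
\]
If $J(t',t'')$ is the number of interventions in $(t',t'']$, summation gives
\begin{equation}\label{eq:dec}
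\Big|2\theta\sum_{t=t'}^{t''-1}u(t)-\sum_{t=t'}^{t''-1}u(t)\tilde\eta(t)\Big|\le2+2J(t',t'').
\end{equation}
In case (i), it follows that $\Sigma$ is within $3+2J$ of $\sum_{t<a}u(t)+\sum_{t=a}^{b-1}u(t)\tilde\eta(t)$. Lemma \ref{lem:two} gives $E|\Sigma|+2EJ+3\ge\frac13\sqrt{T'/2}$, which proves (i).

For (ii), let $m=\lfloor T'/(2\ell)\rfloor\ge T'/(4\ell)$. For $0\le l\le m$, choose a restart time $s_l\in[a+l\ell,a+l\ell+k)$. These times lie in $[a,b]$. They cut $\{0,\ldots,T-1\}$ into the segments $[0,s_0)$, $[s_0,s_1),\ldots,[s_m,T)$, which we number from $0$ to $m+1$. Let $\omega_l$ be the noise of segment $l$, and let $\Sigma_l$ be the sum of the controls over it. Put
\[
H_l=\big(u(s_l-1),\sigma(s_l-k),\ldots,\sigma(s_l-1)\big),
\]
omitting entries with negative times.

The vector $H_l$ determines $y(s_l)$, and the plan has memory $k$. Hence the controls from time $s_l$ on depend on the earlier noise only through $H_l$. In particular, $H_l$ and $\Sigma_l$ are functions of $(H_{l-1},\omega_l)$, or of $\omega_0$ alone if $l=0$. Prescribing the values of $H_0,\ldots,H_m$ therefore imposes a separate condition on each of the independent vectors $\omega_l$. Consequently, the $\Sigma_l$ are conditionally independent given $\mathcal H=(H_0,\ldots,H_m)$. Moreover, for $1\le l\le m$, the conditional mean $\mu_l=E[\Sigma_l\mid\mathcal H]$ is a function of $(H_{l-1},H_l)$.

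Fix such an $l$. Condition on the noise before $s_{l-1}$ and on $\sigma(s_l-k),\ldots,\sigma(s_l-1)$. Only the sign $u(s_l-1)$ remains undetermined in $(H_{l-1},H_l)$, so $\mu_l$ takes at most two values. The sum
\[
Z_l=\sum_{t=s_{l-1}}^{s_l-k-1}u(t)\tilde\eta(t)
\]
does not involve the last $k$ noise values of the segment. For large $C_1$, it has at least $\ell-2k\ge9\ell/16$ terms, and Lemma \ref{lem:two} gives $E|Z_l-2\theta\mu_l|\ge\frac14\sqrt{\theta\ell}$. The sum of the remaining $k$ terms $u(t)\tilde\eta(t)$ has second moment at most $4\theta k$. By (\ref{eq:dec}), with $J_l=J(s_{l-1},s_l)$ and $C_1\ge1024$,
\begin{equation}\label{eq:seg}
2\theta E|\Sigma_l-\mu_l|\ge\tfrac14\sqrt{\theta\ell}-2\sqrt{\theta k}-2-2EJ_l\ge\tfrac18\sqrt{\theta\ell}-2EJ_l.
\end{equation}

The Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{CT} states that $E|\sum X_l|\ge cE(\sum X_l^2)^{1/2}$ for independent variables with zero means. We apply it conditionally on $\mathcal H$, and then use the Cauchy--Schwarz inequality and (\ref{eq:seg}):
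\[
2E|\Sigma|\ge E\Big|\sum_{l=0}^{m+1}(\Sigma_l-\mu_l)\Big|\ge\frac c{\sqrt m}\sum_{l=1}^mE|\Sigma_l-\mu_l|\ge\frac c{2\theta\sqrt m}\Big(\frac m8\sqrt{\theta\ell}-2EJ\Big).
\]
Thus either $EJ\ge m\sqrt{\theta\ell}/32$ or $E|\Sigma|\ge c\sqrt{m\ell/\theta}$. Since $m\ell\ge T'/4$, this proves (ii). $\ \Box$

\medskip
In both proofs below, we take $\ell=\lceil8C_1\kappa\rceil$ and
\begin{equation}\label{eq:theta}
\tfrac18\sqrt{\kappa/T}<\theta\le\tfrac14\sqrt{\kappa/T}.
\end{equation}
Since $T\le\kappa^3$, we have $1/\theta\le8\kappa$, and so $\ell\ge C_1\max\{k,1/\theta\}$. Also,
\begin{equation}\label{eq:bal}
\min\big\{T\sqrt{\theta/\ell},\ \sqrt{T/\theta}\big\}\ge cT^{3/4}\kappa^{-1/4}=cT\,r(\e,k).
\end{equation}

\noindent{\bf Proof of Theorem \ref{thm:family}.} Let $\eta(t)=\sigma(t)$, $a=0$ and $b=T-1$. Each intervention adds $\e$ to $z_2$, so $G(z_\e(1))\ge\e(|\Sigma|+J)$. If $4\ell\le T-1$, choose $\theta$ as in (\ref{eq:theta}), and apply Proposition \ref{prop:trade}(ii) and (\ref{eq:bal}). Otherwise $\kappa\ge cT$, so $r(\e,k)\le C\sqrt\e$. In this case take $\theta=1/2$ instead, and apply Proposition \ref{prop:trade}(i). $\ \Box$

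\medskip\noindent{\bf Proof of Theorem \ref{thm:single}.} Choose $j\ge2$ so that $\theta=2^{-j}$ satisfies (\ref{eq:theta}). Let $\eta(t)=-1$ exactly when $\sigma(t)\le1/(j+1)$, which has probability $\theta$. Put
\[
\lambda=\frac1{3j(j+1)}\ge\frac c{\log^2(2T/\kappa)}.
\]
The coordinate $z_3(s)=3s/4$ stays in the middle third of $[1/(j+1),1/j]$ during a time interval of length $4\lambda/3$. For small $\e$, this interval contains $[\e a,\e(b+1)]$ for some integers with $b-a\ge\lambda T$. During each step $t\in(a,b]$, the difference $y_2(t)-z_3$ has the sign $\eta(t-1)$ and modulus at least $\lambda$. An intervention in $(a,b]$ therefore adds at least $\e\lambda$ to $z_2$, and
\[
G(z_\e(1))\ge\e\lambda(|\Sigma|+J).
\]
If $4\ell\le\lambda T$, then Proposition \ref{prop:trade}(ii) and (\ref{eq:bal}) give $F^\e_k\ge c\lambda^2r(\e,k)$, as claimed.

If $4\ell>\lambda T$, then $T/\kappa\le C\log^2(2T/\kappa)$. So $T/\kappa$ is bounded and $r(\e,k)\le C\sqrt\e$. In this case, let $\eta(t)=-1$ exactly when $\sigma(t)\le1/2$, and take $a=\lceil8T/9\rceil$ and $b=T-1$. Then $z_3\in[2/3,3/4]$ during the steps in $(a,b]$, and each intervention there adds at least $\e/6$ to $z_2$. Proposition \ref{prop:trade}(i) gives $F^\e_k\ge c\sqrt\e$. $\ \Box$

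\section{Proof of Theorem \ref{thm:upper}}\label{sec:p2}

Assumption A is in force from now on. For a given $z$, write $h=g(z,\cdot,\cdot)/M$ and $V=V_g(z)/M$, and let $\Psi(p)=\max_{v\in V}p\cdot v$. The closed unit ball of $\mathbb R^n$ is denoted by $\bar B$, and $\preceq$ is the usual order on symmetric matrices.

The first lemma is a version of \cite[Lemma 8.4]{Gam}. We include the standard proof because Assumption A concerns only the functions $g(z,\cdot,\cdot)$.

\begin{Lemma}\label{lem:supp}
Let $\varphi_N(y)$ be the supremum of $E\sum_{t<N}p\cdot h(y(t),u(t))$ over all plans with $y(0)=y$. Then $|\varphi_N(y)-N\Psi(p)|\le\|p\|$. Consequently, $d_H({\rm co}\,V_h(N,y),V)\le1/N$.
\end{Lemma}
{\bf Proof.} By dynamic programming, $\varphi_N$ is continuous, the supremum is attained by a Markov plan, and
\[
\varphi_{N+1}(y)=\max_u\big\{p\cdot h(y,u)+E[\varphi_N(f(y,u,\sigma))]\big\}.
\]
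Hence $\max\varphi_N$ is subadditive in $N$, and $\min\varphi_N$ is superadditive. They differ by at most $\|p\|$. By Fekete's lemma, there is a number $\lambda$ with $\min\varphi_N\le N\lambda\le\max\varphi_N$ for all $N$.

Integrating the recursion against $\gamma\in W$ gives $N\int p\cdot h\,d\gamma\le\max\varphi_N$, so $\Psi(p)\le\lambda$. Conversely, take a weak$^*$ limit point, as $N\to\infty$, of the expected occupational measures of optimal plans. It belongs to $W$ by telescoping, and the integral of $p\cdot h$ against it is $\lambda$. Thus $\lambda=\Psi(p)$. The last claim follows by comparing support functions. $\ \Box$

\medskip
Fix a solution $\bar z(\cdot)$ of (\ref{eq:incl}). For $0\le t<T$, put
\[
d_t(y,u)=\frac1{M\e}\int_{\e t}^{\e(t+1)}\big[g(\bar z(s),y,u)-\dot{\bar z}(s)\big]\,ds.
\]
Then $\|d_t\|\le2$. Along a trajectory, we abbreviate $d_t(y(t),u(t))$ to $d_t$.

\begin{Lemma}\label{lem:red}
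{\rm(i)} For every mixed plan,
\[
\max_{s\in[0,1]}E\|z_\e(s)-\bar z(s)\|\le C\e\Big(1+\max_{N\le T}E\Big\|\sum_{t<N}d_t\Big\|\Big).
\]
{\rm(ii)} Let $L^2\le T$, and let $h$ and $V$ correspond to $z=\bar z(\e t')$. For $t'\le t<\min\{t'+L,T\}$, there is $\bar v_t\in V$ such that $\|d_t-(h-\bar v_t)\|\le2M/L$ on $Y\times\hat U$.
\end{Lemma}
{\bf Proof.} Part (i) follows by taking expectations in
\[
\|z_\e(s)-\bar z(s)\|\le M\int_0^s\|z_\e(s')-\bar z(s')\|\,ds'+M\e\Big\|\sum_{t<\lfloor s/\e\rfloor}d_t\Big\|+2M\e
\]
and applying Gronwall's lemma. For (ii), note that $\bar z$ moves by at most $ML\e\le M/L$ during $L$ steps. Both $g$ and $V_g$ are $M$-Lipschitz in $z$, and $V$ is convex. $\ \Box$

\medskip
The next lemma is the key to the construction. The variance of an average over $L$ steps need not be of order $1/L$. However, in the directions in which it is large, the mean can be moved by a comparable amount.

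\begin{Lemma}\label{lem:cov}
Fix $z$, an integer $L\ge1$ and $v\in V$. There is a symmetric matrix $R$, $0\preceq R\preceq I$, with the following property. For all $y\in Y$ and $w\in R\bar B$, there is a mixed plan, depending on $(y,w)$ in a Borel way, such that the average $X=L^{-1}\sum_{t<L}h(y(t),u(t))$ obtained from $y(0)=y$ satisfies
\[
\|EX-v-w\|\le3/L,\qquad {\rm Cov}(X)\preceq84\,n^{3/2}R.
\]
\end{Lemma}
{\bf Proof.} Let $K=V-v+L^{-1}\bar B$ and $\mathcal N=K\cap(-K)$. (Sets of this form are known as Macbeath regions \cite{Mac}.) Then $\mathcal N$ is a symmetric convex body and $L^{-1}\bar B\subset\mathcal N\subset3\bar B$. By John's theorem \cite{John}, such a body lies between a centred ellipsoid and its dilation by $\sqrt n$. So there is a positive definite matrix $R$ with
\begin{equation}\label{eq:john}
3R\bar B\subset\mathcal N\subset3\sqrt n\,R\bar B.
\end{equation}
In particular, $R\preceq I$.

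If $w\in R\bar B$, then $v+w$ is within $1/L$ of $V$. By Lemma \ref{lem:supp}, some finite mixture of plans has $\|EX-v-w\|<3/L$. By continuity, the same mixture works for all nearby pairs $(y,w)$. Since $Y\times R\bar B$ is compact, finitely many mixtures suffice, and this gives a Borel choice. Note that $EX-v\in4\mathcal N$.

It remains to bound the covariance. Put $x_t=h(y(t),u(t))-v$, so that $\|x_t\|\le2$. Let $\zeta_t$ be the conditional expectation of $\sum_{l=t}^{L-1}x_l$ given the mixing variable and $\sigma(0),\ldots,\sigma(t-1)$. The support function of $K$ is
\[
H(q)=\Psi(q)-q\cdot v+\|q\|/L.
\]
Since $\Psi(q)\ge q\cdot v$, Lemma \ref{lem:supp} gives
\[
q\cdot\zeta_t\le LH(q)\ \ \text{a.s.},\qquad q\cdot E\sum_{l<t}x_l\le LH(q).
\]
Since $v-EX\in4K$, we also have $q\cdot E\sum_{l<L}x_l\ge-4LH(q)$. Hence $E[q\cdot\zeta_t]\ge-5LH(q)$, and
\[
E|q\cdot\zeta_t|=2E(q\cdot\zeta_t)^+-E[q\cdot\zeta_t]\le7LH(q).
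\]
The interiors of $K$ and $-K$ intersect. Therefore the support function of $\mathcal N$ at a vector $b$ equals $\min\{H(q)+H(q'):q-q'=b\}$; see \cite[Corollary 16.4.1]{Roc}. Together with (\ref{eq:john}), this gives $E|b\cdot\zeta_t|\le21\sqrt n\,L\|Rb\|$. For $\|b\|=1$, it follows that
\[
E\Big(\sum_{t<L}b\cdot x_t\Big)^2\le2\sum_{t<L}E[(b\cdot x_t)(b\cdot\zeta_t)]\le84\sqrt n\,L^2\|Rb\|.
\]
Let $b_1,\ldots,b_n$ be orthonormal eigenvectors of $R$. For any $p=\sum p_jb_j$, we obtain
\[
{\rm Var}(p\cdot X)\le n\sum_jp_j^2\,{\rm Var}(b_j\cdot X)\le84\,n^{3/2}\,p\cdot Rp.\qquad\Box
\]

It is classical that a linear feedback proportional to the covariance of the noise keeps the variance of the error bounded. Here the feedback is confined to $R\bar B$, and $R$ changes from block to block. To respect this constraint, we split the error into several parts that are damped with different gains.

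\begin{Lemma}\label{lem:feed}
Let $\beta\ge1$, and let $R_1,R_2,\ldots$ be non-random symmetric matrices with $0\preceq R_i\preceq I$. There are Borel maps $w_i=w_i(\xi_1,\ldots,\xi_{i-1})\in R_i\bar B$, defined for all $\xi_l\in2\bar B$, with the following property. If the $\xi_i\in2\bar B$ are martingale differences whose conditional covariances are $\preceq\beta R_i$, then $e_i=\sum_{l\le i}(w_l+\xi_l)$ satisfies
\[
Ee_i=0,\qquad E\|e_i\|^2\le(32n\beta)^2\qquad\forall\ i.
\]
\end{Lemma}
{\bf Proof.} For $j\ge1$, let $\rho_j=2^{j+5}n\beta$, $\alpha_j=2^{-j-1}/\rho_j$ and $e^j_0=0$. At step $i$, let $j(i)$ be the least $j$ with $\|e^j_{i-1}\|\le\rho_j$, and put
\[
e^j_i=(I-\alpha_jR_i)e^j_{i-1}+1_{\{j(i)=j\}}\xi_i,\qquad w_i=-R_i\sum_j\alpha_je^j_{i-1}.
\]
Only finitely many of the $e^j_i$ are non-zero at each step, and $e_i=\sum_je^j_i$. By induction, $\|e^j_i\|\le\rho_j+2\le2\rho_j$. Thus $\sum_j\alpha_j\|e^j_{i-1}\|\le1$, and $w_i\in R_i\bar B$. Since $j(i)$ is known before $\xi_i$, each $e^j_i$ has mean zero.

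Let $p_j=\sup_iP(j(i)=j)$, and let $\Gamma^j_i$ be the covariance matrix of $e^j_i$. Then
\[
\Gamma^j_i\preceq(I-\alpha_jR_i)\Gamma^j_{i-1}(I-\alpha_jR_i)+\beta p_jR_i.
\]
Since $(I-\alpha_jR_i)^2+\alpha_jR_i\preceq I$, induction on $i$ gives $\Gamma^j_i\preceq(\beta p_j/\alpha_j)I$. Taking traces, we obtain $E\|e^j_i\|^2\le p_j\rho_j^2/16$.

The event $j(i)=j+1$ requires $\|e^j_{i-1}\|>\rho_j$. By Chebyshev's inequality, $p_{j+1}\le p_j/16$, and hence $p_j\le16^{1-j}$. Therefore $(E\|e^j_i\|^2)^{1/2}\le4^{-j}\rho_j=32n\beta\,2^{-j}$. Summation over $j$ finishes the proof. $\ \Box$

\medskip\noindent{\bf Proof of Theorem \ref{thm:upper}.} Let $L=\lfloor(kT)^{1/4}\rfloor$. Since $T^{1/3}\le k\le T$, we have $L\le k$ and $L^2\le T$. Cut the horizon into blocks of $L$ steps, and use a constant control on the fewer than $L$ steps left at the end. Group the blocks into {\it windows} of $\lfloor k/L\rfloor$ consecutive blocks, the last window possibly being shorter. There are at most $3T/k$ windows.

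For block $i$, freeze $\bar z$ at the start of the block. Let $v_i$ be the average over the block of the vectors $\bar v_t$ from Lemma \ref{lem:red}(ii). Let $R_i$ be the matrix given by Lemma \ref{lem:cov} for $v=v_i$. These data are non-random.

In each window, start the rule of Lemma \ref{lem:feed} afresh, with $\beta=84\,n^{3/2}$. On block $i$, use the mixed plan of Lemma \ref{lem:cov} for the current state and for $w=w_i$, realizing the mixture with a new uniform random variable. Let $X_i$ be the resulting average. Let $\xi_i$ be $X_i$ minus its conditional mean given the earlier blocks. This mean is a Borel function of $w_i$ and of the state at the start of the block. By Lemma \ref{lem:cov}, the $\xi_i$ satisfy the hypotheses of Lemma \ref{lem:feed}.

Once the uniform variables are fixed, the controls in a window depend only on the state at its start and on the noise observed since then. So we have defined a mixed plan with memory $k$.

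By Lemmas \ref{lem:red}(ii) and \ref{lem:cov}, the sum of the $d_t$ over block $i$ is within $2M+3$ of $L(w_i+\xi_i)$. By Lemma \ref{lem:feed}, the sum of the $w_i+\xi_i$ over an initial part of a window has mean zero and second moment at most $C$, conditionally on the earlier windows. Such sums from different windows are therefore orthogonal. Hence, for every $N\le T$,
\[
E\Big\|\sum_{t<N}d_t\Big\|\le CL\sqrt{T/k}+(2M+3)\frac TL+2L\le CT(kT)^{-1/4}.
\]
It remains to apply Lemma \ref{lem:red}(i). $\ \Box$

\section{Proof of Theorem \ref{thm:markov}}\label{sec:p3}

Assumption A provides no way of resetting the fast state, so we cannot simply make the blocks independent. Instead, the plan will react to the expected {\it future} error, which is a function of the current state.

We may assume that $T$ is large. Let $L=\lceil(T/\log^2T)^{1/3}\rceil$, so that $L^2\le T$. Put $\varrho=1-1/L$, and let $d_t=0$ for $t\ge T$. {\it Mark} each positive integer with probability $1/L$, independently of the other integers and of the noise. For a starting time $t$, let $\tau$ be the first marked time after $t$, and let $D=\sum_{l=t}^{\tau-1}d_l$. Then
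\begin{equation}\label{eq:geo}
P(\tau>l)=\varrho^{\,l-t}=L\,P(\tau=l+1),\qquad l\ge t.
\end{equation}

\begin{Lemma}\label{lem:dir}
There is a finite set $U_0\subset\hat U$ with the following property. For all $t$, $y$ and $p\in\mathbb R^n$, some $U_0$-valued plan, started from $y(t)=y$ and not using the marks, satisfies $p\cdot ED\le C\|p\|$.
\end{Lemma}
{\bf Proof.} Cut the times from $t$ on into blocks of $L$ steps. On each block that starts before $T$, freeze $\bar z$ at the start, and use a plan that minimizes the expected sum of $p\cdot h$ over the block. Let $\lambda=\min_{v\in V}p\cdot v$. By Lemma \ref{lem:supp} applied to $-p$, this expected sum is at most $L\lambda+\|p\|$, while its last $L-j$ terms contribute at least $(L-j)\lambda-\|p\|$. So its first $j$ terms contribute at most $j\lambda+2\|p\|$.

By Lemma \ref{lem:red}(ii), the expected sum of $p\cdot d_l$ over any initial part of a block is then at most $(2+2M)\|p\|$. Since $\tau$ is independent of the trajectory and $E(\tau-t)=L$, we obtain $p\cdot ED\le(4+4M)\|p\|$.

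Finally, round the controls to a finite net $U_0$. The functions $f$ and $d_l$ are uniformly continuous, and at most $T$ steps matter. So a fine enough net changes $D$ by at most $1$, whatever the initial data, the controls and the noise. $\ \Box$

\begin{Lemma}\label{lem:psi}
There is a finite family $\mathcal C=-\mathcal C$ of $\Lambda$-Lipschitz functions on $\mathbb R^n$, with $1\le\Lambda\le C\log T$, such that
\[
\frac1{|\mathcal C|}\sum_{\psi\in\mathcal C}\big(E[\psi(p+\Delta)-\psi(p)]\big)^+\ge4E\|\Delta\|-4n
\]
for every $p\in\mathbb R^n$ and every random vector $\Delta$ with $\|\Delta\|\le4T$.
\end{Lemma}
{\bf Proof.} Let $N_0=\lceil\log_2(8T)\rceil$ and $\Lambda=80nN_0$. Let $\mathcal C$ consist of the $4nN_0$ functions
\[
\pm\Lambda\lambda\cos(x_j/\lambda),\quad\pm\Lambda\lambda\sin(x_j/\lambda),\qquad1\le j\le n,\quad\lambda\in\{1,2,4,\ldots,2^{N_0-1}\}.
\]
For fixed $j$ and $\lambda$, the four positive parts add up to at least
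\[
\Lambda\lambda\,\big|E\,e^{{\rm i}\Delta_j/\lambda}-1\big|\ge\Lambda\lambda\,E[1-\cos(\Delta_j/\lambda)].
\]
If $\lambda\le|x|<2\lambda$, then $\lambda(1-\cos(x/\lambda))\ge\lambda(1-\cos1)\ge|x|/5$. The sum over $j$ and $\lambda$ is therefore at least $\Lambda(E\|\Delta\|-n)/5$. Dividing by $4nN_0$ gives the claim. $\ \Box$

\medskip
We now define Borel functions $m_t:Y\to\mathbb R^n$ and $\pi^\psi_t:Y\to U_0$, $\psi\in\mathcal C$, by backward induction. For $t\ge T$, let $m_t=0$ and let $\pi^\psi_t$ be constant. For $t<T$, let $\pi^\psi_t$ be the dynamic programming rule at time $t$ for minimizing
\begin{equation}\label{eq:cost}
E\sum_{l\ge t}\varrho^{\,l-t}\Big[d_l\cdot m_{l+1}(y(l+1))-\psi\big(m_{l+1}(y(l+1))\big)\Big]
\end{equation}
over $U_0$-valued plans. Only functions that are already defined occur here. The terms with $l\ge T$ are constants and $U_0$ is finite, so a Borel minimizing rule exists.

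Consider the following mixed Markov plan started at time $t$. Draw $\psi$ uniformly from $\mathcal C$ at time $t$, draw it again independently at each later marked time, and use $u(l)=\pi^\psi_l(y(l))$ with the current $\psi$. Under this plan, define
\[
m_t(y)=E\Big[\sum_{l\ge t}d_l\ \Big|\ y(t)=y\Big].
\]
This completes the induction step. Note that $\|m_t\|\le2T$ and $m_t(y)=E[D+m_\tau(y(\tau))]$.

\begin{Lemma}\label{lem:drift}
Start the mixed plan from $y(t)=y$, and put $p=m_t(y)$ and $\Delta=m_\tau(y(\tau))-p$. Then
\[
p\cdot ED\le C\|p\|+CL+C\Lambda L\,E\|\Delta\|.
\]
\end{Lemma}
{\bf Proof.} Let $E^\psi$ refer to the plan that uses the rules $\pi^\psi_l$ for all $l\ge t$. For quantities determined by time $\tau$, the expectation under the mixed plan is the average of the $E^\psi$. Let $E^*$ refer to a $U_0$-valued plan, not using the marks, that minimizes the expectation of $p\cdot D$.

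By (\ref{eq:geo}), for any plan that does not use the marks, the cost (\ref{eq:cost}) is within $2L\,E\|\Delta\|$ of $p\cdot ED-L\,E\psi(p+\Delta)$, the expectations being taken under that plan. Put
\[
a_\psi=\frac{p\cdot E^\psi D-p\cdot E^*D}L\ge0,\qquad b_\psi=E^*[\psi(p+\Delta)-\psi(p)].
\]
The optimality of $\pi^\psi$ for (\ref{eq:cost}) and the Lipschitz bound on $\psi$ give
\begin{equation}\label{eq:comp}
a_\psi+b_\psi\le(\Lambda+2)E^\psi\|\Delta\|+2E^*\|\Delta\|.
\end{equation}
Since $a_\psi\ge0$, the right-hand side also bounds $b_\psi^+$. Averaging this bound over $\psi$ and using Lemma \ref{lem:psi}, we obtain
\[
2E^*\|\Delta\|\le(\Lambda+2)E\|\Delta\|+4n.
\]
Now average (\ref{eq:comp}) itself. The $b_\psi$ cancel because $\mathcal C=-\mathcal C$. Hence
\[
p\cdot ED\le p\cdot E^*D+2(\Lambda+2)L\,E\|\Delta\|+4nL,
\]
and Lemma \ref{lem:dir} bounds the first term on the right. $\ \Box$

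\medskip\noindent{\bf Proof of Theorem \ref{thm:markov}.} Let $Q\le4T^2$ be the supremum of $E\|\sum_{l\ge t}d_l\|^2$ over all starting data $(t,y)$ of the mixed plan. Then $\|m_t\|\le\sqrt Q$ for all $t$.

Fix $(t,y)$. Let $\tau_0=t$, and let $\tau_1<\tau_2<\cdots$ be the later marked times. Put
\[
p_i=m_{\tau_i}(y(\tau_i)),\qquad\Delta_i=p_{i+1}-p_i,\qquad D_i=\sum_{l=\tau_i}^{\tau_{i+1}-1}d_l.
\]
These vectors vanish unless $\tau_i<T$, and the expected number of such $i$ is at most $2T/L$. Each gap $\tau_{i+1}-\tau_i$ is independent of the past and has second moment at most $2L^2$. Hence $\sum_iE\|D_i\|^2\le16TL$.

The vectors $D_i+\Delta_i$ are martingale differences. Their sum is $\sum_iD_i-p_0$, whose second moment is at most $Q$. It follows that $\sum_iE\|\Delta_i\|^2\le2Q+32TL$.

Since $p_{i+1}$ is the conditional mean of $\sum_{j>i}D_j$, we have
\[
E\Big\|\sum_iD_i\Big\|^2=\sum_iE\big[\|D_i\|^2+2D_i\cdot\Delta_i+2D_i\cdot p_i\big].
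\]
Apply Lemma \ref{lem:drift} to the last term, conditionally at each $\tau_i<T$. Then use the Cauchy--Schwarz inequality and take the supremum over $(t,y)$. This gives
\[
Q\le C\Big(TL+\frac TL\sqrt Q+\Lambda\sqrt{TL}\,\sqrt{Q+TL}\Big).
\]
Therefore
\[
\sqrt Q\le C\big(T/L+\Lambda\sqrt{TL}\big)\le CT^{2/3}\log^{2/3}T.
\]

Start the mixed plan from $y(0)=y_0$. For $N\le T$, let $\tau$ be the first marked time after $N$. Then
\[
\sum_{l<N}d_l=\sum_{l\ge0}d_l-\sum_{l\ge\tau}d_l-\sum_{N\le l<\tau}d_l,
\]
and so $E\|\sum_{l<N}d_l\|\le2\sqrt Q+2L$. Lemma \ref{lem:red}(i) gives the required estimate. Once the marks and the draws from $\mathcal C$ are fixed, the plan is Markov, so it is a mixed plan with memory $1$. $\ \Box$

\end{document}
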